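\documentclass[aps,onecolumn,a4paper,11pt,tightenlines,nofootinbib,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\sss}{\mathsf{s}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\Rn}{R_n^{\mathrm{pair}}}
\newcommand{\Rinf}{R_\infty^{\mathrm{pair}}}
\newcommand{\rB}{\overline{\rho}_B}
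\newcommand{\rE}{\overline{\rho}_E}

\begin{document}

\title{From Symmetry to Capacity: A Sharp Factor of Two for\\
Covariant Wiretap Preprocessing on Elementary Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the outputs of a classical--quantum wiretap channel are orbits of a finite
group $G$, the sender can randomize by multiplying her signal by independent
noise. Hayashi and Salek expressed the rate of this covariant preprocessing by a
convolution formula. We compare that rate, optimized over all blocklengths and
denoted by $R$, with the private capacity $\CP$. For $G=\bbZ_p^d$ with $p$ prime
and arbitrary finite-dimensional outputs, we prove
$R\ge \CP C_B/(\CP+C_B)\ge \CP/2$, where $C_B$ is the Holevo capacity of the
legitimate receiver. The bound is optimal. For every limiting value of
$\CP/C_B$ in $(0,1]$, explicit classical channels on $\bbZ_2^d$ with growing $d$
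approach equality in the first inequality, by a converse that holds at all
blocklengths. The worst-case ratio $R/\CP$ over elementary abelian groups is
therefore exactly $1/2$. For every finite abelian group we obtain $R\ge\CP/4$,
and for every finite group $R$ is positive exactly when $\CP$ is. Finally, if the
group of a block is enlarged by the permutations of the channel uses, the
convolution formula converges to $\CP$ for every finite group.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a classical--quantum (cq) wiretap channel, Alice chooses a classical symbol,
and Bob and Eve each obtain a quantum state determined by it. The private
capacity $\CP$ is the regularized maximum of $I(V;B^n)-I(V;E^n)$ over auxiliary
variables and randomized encoders \cite{CK,Devetak,CWY}. The regularization
cannot be dropped \cite{TBR}, and concrete channels are usually studied through
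structured families of encoders, such as noisy repetition \cite{SRS,TBR}. To
interpret a search within such a family, one needs to know how much it can miss.

Hayashi and Salek \cite{HS} proposed a family for channels whose outputs are
orbits of a finite group $G$, a model used earlier in \cite{MH}. Alice draws
independent $V\sim P_3$ and $Z\sim P_1$ from $G^n$ and transmits $X=VZ$. The
resulting private information is
\begin{equation}
\Delta_n(P_3*P_1)-\Delta_n(P_1),
\label{eq:intro_formula}
\end{equation}
where $\Delta_n(P)$ is Bob's output entropy minus Eve's for the input
distribution $P$. Their main theorem turns \eqref{eq:intro_formula} into a lower
bound. It also shows that the bound equals the single-use private information
when the uniform distribution maximizes $\Delta_1$. For classical cyclic-shift
symmetric channels, this condition appears in work of Ozel and Ulukus \cite{OU}.
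The condition fails in the parameter range studied numerically in \cite{HS}, and
exactness for further classes of channels is left open there. Monotone updates
for the pair $(P_1,P_3)$ at a fixed blocklength have since been developed in
\cite{SH}.

Here we make the bound two-sided, with no condition on the output states. Let
$\Rinf$ be the best value of \eqref{eq:intro_formula} per channel use over all
$n$, and let $C_B$ be Bob's Holevo capacity. For $G=\bbZ_p^d$ with $p$ prime and
$\CP>0$, we prove
\begin{equation}
\frac1{\CP}\ \le\ \frac1{\Rinf}\ \le\ \frac1{\CP}+\frac1{C_B}.
\label{eq:intro_main}
\end{equation}
Covariant preprocessing thus attains at least half of the capacity on these
groups, and nearly all of it when $\CP\ll C_B$. The same construction gives a
quarter of the capacity for every finite abelian group. For every finite group it
gives a positive rate whenever $\CP>0$.

The main technical result is that the second inequality in
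\eqref{eq:intro_main} cannot be improved. For each $x\in(0,1]$ we construct
classical channels on $\bbZ_2^d$, with $d$ growing, for which $\CP/C_B\to x$ and
$\Rinf/C_B\to x/(1+x)$. At $x=1$, no pair of distributions at any blocklength
gives appreciably more than half of the capacity. We also show that the loss
comes from using translations alone: on the wreath product $G\wr S_n$, the
convolution formula converges to $\CP$ for every finite group.

The lower bound places a wiretap codeword inside the noise $Z$ and uses its
message as a one-time pad \cite{Shannon}. Combining pads with wiretap codes is
classical, see for example \cite{AC}. Hiding a codeword in a sum of two codewords
is the structured jamming of He and Yener \cite{HY}. We also use the known fact
that random linear codes are good for symmetric cq channels
\cite{HN,Renes,PPM}. The converse combines a collision estimate in the style of
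universal hashing \cite{CW} with a chain-rule argument in the style of area
theorems \cite{MMU}. The wreath-product result adapts permutation modulation
\cite{Slepian}.

Section~\ref{sec:setting} recalls the convolution formula and two coding
theorems. Section~\ref{sec:lower} proves the capacity bound, and
Section~\ref{sec:witness} proves its optimality. Permutations are treated in
Section~\ref{sec:wreath}.

\section{Group-orbit channels and the pair rate}\label{sec:setting}

\subsection{Notation}
Groups are finite, Hilbert spaces are finite-dimensional, and logarithms are to
base two. We write $h$ for the binary entropy, $[k]=\{1,\dots,k\}$, and
$\calP(G)$ for the distributions on $G$. The uniform distribution on a subset $S$
is $P_S$. An \emph{elementary abelian} group is a group $\bbZ_p^d$ with $p$
prime.

A \emph{group-orbit channel} has input alphabet $G$ and outputs
\[
W_g^B=U_{B,g}\,\rho_B\,U_{B,g}^\dagger,\qquad
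W_g^E=U_{E,g}\,\rho_E\,U_{E,g}^\dagger,
\]
where $U_B,U_E$ are unitary, possibly projective, representations. Put
$\rB(P)=\sum_gP(g)W^B_g$, define $\rE(P)$ likewise, and let
$\Delta(P)=H(\rB(P))-H(\rE(P))$. The $n$-fold channel is a group-orbit channel
for $G^n$, and $\Delta_n$ is its entropy difference. We set
\[
C^{(n)}=\sup_{P_{VX^n}}\bigl[I(V;B^n)-I(V;E^n)\bigr],\qquad
\CP=\sup_n\frac{C^{(n)}}n,\qquad
C_B=H(\rB(P_G))-H(\rho_B).
\]
By covariance and concavity of the entropy, $C_B$ is Bob's Holevo capacity. Hence
$\CP\le C_B$.

\subsection{The convolution formula}
Let $P_3*P_1$ denote the law of $VZ$ for independent $V\sim P_3$ and
$Z\sim P_1$.

\begin{proposition}[{\cite[Theorem IV.1]{HS}}]\label{prop:HS}
For a group-orbit channel, $P_1,P_3\in\calP(G^n)$ and the input $X=VZ$,
\[
I(V;B^n)-I(V;E^n)=\Delta_n(P_3*P_1)-\Delta_n(P_1).
\]
\end{proposition}

As in \cite{HS}, $\Rn$ is $1/n$ times the maximum of this expression over
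$(P_1,P_3)$. Products of pairs show that $n\Rn$ is superadditive, so
\[
\Rinf:=\sup_n\Rn=\lim_{n\to\infty}\Rn\ \le\ \CP .
\]

\subsection{Two coding theorems}
We use two published results. The first is the private coding theorem in entropic
form. Arbitrary message sets are obtained by discarding messages.

\begin{proposition}[\cite{Devetak,CWY}]\label{prop:private}
Let $0<r<\CP$, and let $\sbb$ be uniform on a set of at most $2^{nr}$ elements.
There are randomized encoders of $\sbb$ into $n$ channel inputs with
$H(\sbb|B^n)+I(\sbb;E^n)=o(n)$.
\end{proposition}

\begin{proposition}[\cite{HN}]\label{prop:HN}
Let a cq channel with finite alphabet $A$ have Holevo information $\chi$ for the
uniform input, and let $r<\chi$. Take a random code with at most $2^{nr}$
codewords that are uniform on $A^n$ and pairwise independent. Its expected
average decoding error tends to zero as $n\to\infty$.
\end{proposition}

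\section{The capacity bound}\label{sec:lower}

\subsection{Abelian sections and additive codes}
An \emph{abelian section} of $G$ is an abelian quotient $A=G_1/G_0$, where $G_1$
is a subgroup of $G$ and $G_0$ is normal in $G_1$. We write $A$ additively.
Sending a uniform element of a coset $a\in A$ gives Bob the state
$\widetilde W_a=\rB(P_a)$. Adding a fixed element to $a$ conjugates
$\widetilde W_a$ by a unitary that does not depend on $a$. The Holevo information
of $\widetilde W$ for the uniform input is therefore
\begin{equation}
\chi(G_1/G_0):=H(\rB(P_{G_1}))-H(\rB(P_{G_0})).
\label{eq:chi}
\end{equation}
These quantities telescope along a chain of subgroups. Put $q=p$ if
$A\simeq\bbZ_p^d$, and $q=2$ if $A$ is not elementary abelian.

\begin{lemma}[Additive codes]\label{lem:additive}
Let $0<r<\chi(G_1/G_0)$, let $t\log q\le nr$, and let $\sa$ be uniform on
$\{0,\dots,q-1\}^t$. There are homomorphisms $\varphi:\bbZ^t\to A^n$ such that
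sending $\varphi(\sa)$ through $\widetilde W^{\otimes n}$ gives
$H(\sa|B^n)=o(n)$.
\end{lemma}

\begin{proof}
Draw $g_0,\dots,g_t$ independently and uniformly from $A^n$, and set
$\varphi(a)=\sum_{i=1}^t a_ig_i$. Two distinct messages differ in some coordinate
by an integer that acts invertibly on $A$. This integer is $\pm1$ if $q=2$, and
it is nonzero modulo $p$ if $A\simeq\bbZ_p^d$. The words $g_0+\varphi(a)$ are
thus uniform and pairwise independent. Proposition~\ref{prop:HN} and Fano's
inequality give a realization with $H(\sa|B^n)=o(n)$. Removing $g_0$ conjugates
all output states by the same unitary and leaves this entropy unchanged.
\end{proof}

\subsection{A wiretap code inside the noise}

\begin{theorem}[Capacity bound for covariant preprocessing]\label{thm:lower}
Consider a group-orbit channel for a finite group $G$, and an abelian section
$A=G_1/G_0$ with $\chi:=\chi(G_1/G_0)>0$. Then
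\begin{equation}
\Rinf\ \ge\ \alpha\,\frac{\CP\,\chi}{\CP+\chi},
\label{eq:lower}
\end{equation}
where $\alpha=1$ if $A$ is elementary abelian and $\alpha=1/2$ otherwise.
\end{theorem}

\begin{proof}
We may assume $\CP>0$. Fix $0<r_1<\CP$ and $0<r_2<\chi$. For large $t$, put
$n_j=\lceil t\log q/r_j\rceil$ and $n=n_1+n_2$. Let $\sa,\sbb$ be independent and
uniform on $\{0,\dots,q-1\}^t$. Take the encoder of
Proposition~\ref{prop:private} for $\sbb$ at length $n_1$, and the homomorphism
$\varphi$ of Lemma~\ref{lem:additive} at length $n_2$. Define
\begin{align*}
V&=\bigl(\text{the identity of }G^{n_1},\ \ \text{a fixed representative of the coset }\varphi(\sa)\bigr),\\
Z&=\bigl(\text{the random encoding of }\sbb,\ \ \text{a uniform element of the coset }\varphi(\sbb)\bigr),
\end{align*}
with independent local randomness in the two parts of $Z$. Then $V$ and $Z$ are
independent. The product $VZ$ consists of the encoding of $\sbb$, followed by a
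uniform element of the coset $\varphi(\sa+\sbb)$. The outputs depend on $\sa$
only through $V$, so $V$ may be replaced by $\sa$ in both mutual informations.
Denote the outputs of the two parts by $B_1,B_2$ and $E_1,E_2$.

Given $\sbb$, the states on $B_2$ are those of Lemma~\ref{lem:additive} up to a
common unitary. Hence
\[
H(\sa|B_1B_2)\le H(\sbb|B_1)+H(\sa|\sbb B_2)=o(t).
\]
Let $\sss=\sa+\sbb$, computed modulo $p$ if $A\simeq\bbZ_p^d$ and in $\bbZ^t$
otherwise. Given $(\sa,\sbb)$, Eve holds a product state whose second factor
depends only on $\sss$. Data processing and the chain rule give
\[
I(\sa;E_1E_2)\le I(\sa;\sss E_1)
\le I(\sa;\sss)+I(\sa\,\sss;E_1)\le I(\sa;\sss)+I(\sbb;E_1).
\]
The last term is $o(t)$. In the modular case $I(\sa;\sss)=0$. In the other case
$q=2$, and each coordinate contributes $\frac32-1=\frac12$ to $I(\sa;\sss)$. In
both cases Proposition~\ref{prop:HS} yields $n\Rn\ge\alpha t\log q-o(t)$. Divide
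by $n$ and let $t\to\infty$ to obtain $\Rinf\ge\alpha/(r_1^{-1}+r_2^{-1})$.
Finally let $r_1\uparrow\CP$ and $r_2\uparrow\chi$.
\end{proof}

\begin{corollary}\label{cor:groups}
Consider a group-orbit channel with $C_B>0$.
\begin{enumerate}
\item[(a)] If $G$ is elementary abelian, then
\begin{equation}
\frac{\CP}2\ \le\ \frac{\CP\,C_B}{\CP+C_B}\ \le\ \Rinf\ \le\ \CP .
\label{eq:sandwich}
\end{equation}
\item[(b)] If $G$ is solvable of derived length $s$, then
$\Rinf\ge\CP/(2s+2)$. In particular, $\Rinf\ge\CP/4$ if $G$ is abelian.
\item[(c)] For any $G$ there is $\chi_*>0$, depending only on Bob's channel, with
$\Rinf\ge\CP\chi_*/(\CP+\chi_*)$. Consequently $\Rinf>0$ if and only if $\CP>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $G_1=G$ and trivial $G_0$, and use $\CP\le C_B$. For (b), the
values \eqref{eq:chi} of the $s$ factors of the derived series sum to $C_B$. One
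of them is at least $C_B/s\ge\CP/s$, and \eqref{eq:lower} applies with
$\alpha\ge1/2$. For (c), some $g$ has $W_g^B\ne\rho_B$. The cyclic group
generated by $g$ then has positive $\chi$, by strict concavity of the entropy.
One of its composition factors has positive $\chi$, and that factor has prime
order.
\end{proof}

\subsection{The hybrid binary example}
In the channel of \cite{TBR} studied in \cite{HS}, Bob has a binary symmetric
channel with crossover probability $p<1/2$, and Eve receives two pure states of
overlap $1-2p$. Here $G=\bbZ_2$ and $C_B=1-h(p)$, so \eqref{eq:sandwich} gives
\[
0\ \le\ \CP-\Rinf\ \le\ \frac{\CP^2}{1-h(p)} .
\]
The pair family has a positive rate at some blocklength for exactly those $p$ at
which private communication is possible. Its relative loss vanishes as the
capacity tends to zero with $p$ bounded away from $1/2$.

\section{Explicit channels that approach the bound}\label{sec:witness}

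\begin{theorem}[Optimality of the capacity bound]\label{thm:sharp}
For every $x\in(0,1]$ there is a sequence of group-orbit channels, on groups
$\bbZ_2^d$ and with classical outputs for both receivers, along which
\[
\frac{\CP}{C_B}\longrightarrow x,\qquad
\frac{\Rinf}{C_B}\longrightarrow\frac{x}{1+x}.
\]
In particular, the infimum of $\Rinf/\CP$ over group-orbit channels on elementary
abelian groups with $\CP>0$ equals $1/2$.
\end{theorem}

Classical channels satisfy $\CP=C^{(1)}$ \cite{CK}, so this gap is not an effect
of nonadditivity.

\subsection{The channel and its capacities}
Fix $x\in(0,1]$ and $\epsilon\in(0,1/2)$. For an integer $c\ge16$, put
\[
c_1=\lceil xc\rceil,\quad c_2=c-c_1,\quad k=2^{c_1},\quad
\ell=2^{c^2},\quad \theta=1/\ell,\quad d=k\ell,
\]
and take $c$ large enough that $k\ge c$. Let $G=\bbZ_2^d$, with coordinates
indexed by $(s,j)\in[k]\times[\ell]$. We write $|z|$ for the Hamming weight.

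On input $X$, Eve receives $X+N$, where the bits of $N$ are independent
$\Bern(\theta)$. Bob receives $(M,MX)$, where $M$ is a random $c\times d$ binary
matrix drawn afresh at each use. The last $c_2$ rows of $M$ are uniform. In the
first $c_1$ rows, column $(s,j)$ equals $\xi_s+\omega_{s,j}$. Here $\xi_s$ is
uniform on $\bbZ_2^{c_1}$, the bits of $\omega_{s,j}$ are $\Bern(\epsilon)$, and
all these variables are independent. In particular, the rows of $M$ are
independent. This is a group-orbit channel: $g$ acts on the outputs by the
permutations $(M,y)\mapsto(M,y+Mg)$ and $y\mapsto y+g$.

Choose an integer $m\ge1$ with $1+(1-2\epsilon)^m\le2^\epsilon$. Throughout this
section, the constants in $O(\cdot)$ depend only on $\epsilon$ and $m$. They do
not depend on $c$, on the blocklength, or on any distribution.

\begin{lemma}[Capacities]\label{lem:capacities}
This channel satisfies $c-1\le C_B\le c$ and $\CP\ge c_1(1-h(\epsilon))-2$.
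\end{lemma}

\begin{proof}
We have $C_B=\bbE\rank M\le c$. The $k$ columns indexed by $(s,1)$ are
independent and uniform. Counting vectors in the left kernel gives
$\bbE\,2^{c-\rank M}\le1+2^{c-k}\le2$, and Jensen's inequality gives
$C_B\ge c-1$.

Let $S$ be uniform on $[k]$, and send the unit vector with index $(S,J)$, where
$J$ is an independent uniform element of $[\ell]$. Bob's first $c_1$ bits are
$Y=\xi_S+\omega_{S,J}$. Given $M$, the variable $\xi$ is independent of $(S,Y)$.
Therefore
\[
I(S;B)\ge I(S;Y|M,\xi)\ge I(S;Y|\xi)\ge H(\xi_S|\xi)-c_1h(\epsilon).
\]
For an independent copy $S'$ of $S$, the collision bound gives
$H(\xi_S|\xi)\ge-\log\Pr[\xi_S=\xi_{S'}]\ge c_1-1$.

Given $S=s$, Eve's likelihood ratio with respect to the law of $N$ is
$\ell^{-1}\sum_j\Lambda_j$. Here $\Lambda_j$ equals $(1-\theta)/\theta$ if bit
$(s,j)$ is one, and $\theta/(1-\theta)$ otherwise. Under the law of $N$, the
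$\Lambda_j$ are independent with mean one and second moment
$[\theta(1-\theta)]^{-1}-3\le\ell$. The likelihood ratio thus has second moment
at most $2$. The corresponding relative entropy is at most one bit, and so
$I(S;E)\le1$.
\end{proof}

The encoder in this proof uses noise of weight one whose location depends on the
signal. The next two subsections show why independent noise cannot imitate it.
Noise that Bob can tolerate is sparse after a part that he pays for is removed,
and independent sparse noise hides almost nothing from Eve.

\subsection{Bob's side: the structure of tolerable noise}
For $n$ uses, let $M$ denote the block-diagonal matrix formed from the $n$
independent matrices. Its rows split into $2n$ independent \emph{bands}, indexed
by $\calB=[n]\times\{1,2\}$. Band $(i,1)$ consists of the first $c_1$ rows at use
$i$, and band $(i,2)$ of the other $c_2$ rows. For $\calA\subseteq\calB$, let
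$M_\calA$ be the corresponding submatrix and $\|\calA\|$ its number of rows.

For $z\in G^n$, call $(i,1)$ \emph{far} if $|z_i|>m$, and call $(i,2)$ far if
$z_i\ne0$. A row of a far band $(i,1)$ annihilates $z$ with probability at most
$\frac12(1+(1-2\epsilon)^{|z_i|})$. For a far band $(i,2)$, this probability is
$\frac12$. By the choice of $m$,
\begin{equation}
\Pr[M_\calF z=0]\le2^{-(1-\epsilon)\|\calF\|}
\qquad\text{if all bands in $\calF$ are far for $z$.}
\label{eq:collision}
\end{equation}

\begin{lemma}[Noise decomposition]\label{lem:bob}
Let $Z\sim P_1\in\calP(G^n)$ be independent of $M$. There are a random set
$\calA\subseteq\calB$ and a random word $Z'\in G^n$, jointly distributed with
$(M,Z)$, such that:
\begin{enumerate}
\item[(a)] $M_\calA Z'=M_\calA Z$, and no band in $\calA$ is far for $Z+Z'$;
\item[(b)] with $\Sigma=(M,\calA,Z')$,
\[
H(MZ|M)\ \ge\ I(Z;\Sigma)+\bbE\|\calB\setminus\calA\|-2\epsilon nc-O(n).
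\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\calA_0\subseteq\calB$, define the following functions of $(M,Z)$:
\[
p_{\calA_0}=P_1\{z:M_{\calA_0}z=M_{\calA_0}Z\},\qquad
\lambda_{\calA_0}=-\log p_{\calA_0}+(1-2\epsilon)\|\calB\setminus\calA_0\|.
\]
Let $\calA^*$ minimize $\lambda_{\calA_0}$, with ties broken by a fixed rule, and
put $K=M_{\calA^*}Z$. For fixed $M$ and $\calA_0$, the number $p_{\calA_0}$ is a
probability mass function evaluated at $M_{\calA_0}Z$. Gibbs' inequality
therefore gives
\begin{equation}
H(MZ|M)=\bbE\lambda_\calB\ge\bbE\lambda_{\calA^*}
\ge H(K|M,\calA^*)+(1-2\epsilon)\,\bbE\|\calB\setminus\calA^*\|.
\label{eq:gibbs}
\end{equation}
Using fresh randomness, draw $Z'$ from $P_1$ conditioned on $M_{\calA^*}Z'=K$.
Let $\calF$ be the set of bands in $\calA^*$ that are far for $Z+Z'$, and put
$\calA=\calA^*\setminus\calF$. Property (a) holds by construction.

To bound $\calF$, fix $\calF_0\subseteq\calA_0\subseteq\calB$. On the event
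$\calA^*=\calA_0$, minimality gives
$p_{\calA_0}\ge2^{-(1-2\epsilon)\|\calF_0\|}\,p_{\calA_0\setminus\calF_0}$. Hence
\[
\Pr[\calA^*=\calA_0,\ \calF=\calF_0]\le2^{(1-2\epsilon)\|\calF_0\|}\;
\bbE\,\frac{P_1\{z:\ M_{\calA_0}(z+Z)=0,\ \text{all of $\calF_0$ far for }z+Z\}}
{p_{\calA_0\setminus\calF_0}} .
\]
The denominator does not involve $M_{\calF_0}$. By \eqref{eq:collision},
averaging the numerator over $M_{\calF_0}$ gives at most
$2^{-(1-\epsilon)\|\calF_0\|}p_{\calA_0\setminus\calF_0}$. The probability is
thus at most $2^{-\epsilon\|\calF_0\|}$. There are $9^n$ pairs
$(\calA_0,\calF_0)$, so $\bbE\,2^{\epsilon\|\calF\|}\le9^n$. Jensen's inequality
gives $\bbE\|\calF\|=O(n)$.

Finally, $Z'$ is independent of $Z$ given $(M,\calA^*,K)$, and $M$ is independent
of $Z$. Each of $\calA,\calA^*$ takes at most $4^n$ values. Therefore
\[
I(Z;\Sigma)\le I(Z;\calA^*,K|M)+H(\calA)\le H(K|M,\calA^*)+4n .
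\]
Substitute this in \eqref{eq:gibbs}. Then use
$\|\calB\setminus\calA^*\|=\|\calB\setminus\calA\|-\|\calF\|$ and
$\|\calB\setminus\calA^*\|\le nc$ to obtain (b).
\end{proof}

\subsection{Eve's side: independent sparse noise}
We first relate information to the number of wrongly estimated bits.

\begin{lemma}\label{lem:bsc}
Let $F$ be the output of a memoryless binary symmetric channel with crossover
probability $0<\vartheta\le1/16$, whose input is a random string $X$.
\begin{enumerate}
\item[(a)] Some function $\hat X$ of $F$ satisfies
$\bbE|X+\hat X|\le2I(X;F)/\log(1/\vartheta)$.
\item[(b)] If the channel noise is independent of $(X,T)$ and $\hat X$ is a
function of $T$, then $I(X;F|T)\le\bbE|X+\hat X|\,\log(1/\vartheta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $I(X;F)=\sum_jI(X_j;F_j|F^{j-1})$. Fix $F^{j-1}$, and let
$\pi\le1/2$ be the probability of the less likely value of $X_j$. Guessing either
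the more likely value or $F_j$ achieves the error probability
$t=\min\{\pi,\vartheta\}$. By monotonicity and concavity of $h$ on $[0,1/2]$, the
information at this step is
\[
h\bigl(\vartheta+\pi(1-2\vartheta)\bigr)-h(\vartheta)
\ge t(1-2\vartheta)\log\frac{1-2\vartheta}{2\vartheta}
\ge\frac t2\log\frac1\vartheta .
\]
Average over $F^{j-1}$ and sum over $j$.

For (b), $I(X;F|T)$ is at most the expected relative entropy between the output
laws for the inputs $X$ and $\hat X$. Each differing bit contributes
$(1-2\vartheta)\log\frac{1-\vartheta}\vartheta\le\log\frac1\vartheta$.
\end{proof}

\begin{lemma}[Sparse noise gives little equivocation]\label{lem:eve}
Let $V$ and $Y$ be independent random words of the same length, at most $n$, over
$G$. Suppose that every letter of $Y$ has weight at most $m$. Let $E=V+Y+N$ be
Eve's output for the input $V+Y$. Then
\[
H(V)\le I(V;E)+O(\delta),\qquad \delta:=\frac{I(V;E)+nc}{\sqrt c}.
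\]
\end{lemma}

\begin{proof}
We regard words as strings of at most $nd$ bits, and also as subsets of the bit
positions. Note that $n\le\delta$ and $\bbE|Y|=O(\delta)$. We shall use the
elementary bounds
\begin{equation}
h(t)\le t\log\frac et,\qquad t\log\frac1t\le t\log d+\frac1d
\qquad(0<t\le1).
\label{eq:elementary}
\end{equation}

\emph{Step 1: side information that makes $V$ sparse.}
Since $H(Y)\le nm\log(d+1)\le2nmc^2$, we have $I(V+Y;E)\le I(V;E)+2nmc^2$.
Lemma~\ref{lem:bsc}(a) gives an estimate of $V+Y$ from $E$. Used as an estimate
of $V$, its expected number of errors is at most
$2I(V;E)/c^2+5nm=O(\delta/\sqrt c)$.

Let $F$ be obtained from $V$ through an independent binary symmetric channel with
crossover probability $2^{-\sqrt c}$. By Lemma~\ref{lem:bsc}(b),
\begin{equation}
I(V;F|E)=O(\delta).
\label{eq:genie}
\end{equation}
Thus $I(V;F)\le I(V;E)+O(\delta)=O(\delta\sqrt c)$. Lemma~\ref{lem:bsc}(a) now
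gives a function $\hat V$ of $F$ for which $U=V+\hat V$ satisfies
$\bbE|U|=O(\delta)$. Given $F$, the variables $U,Y,N$ are independent, and $U$
and $V$ determine each other.

\emph{Step 2: cancellations have small entropy.}
Put $Q_1=U\cap Y$ and $Q_2=U\cap N$. List the elements of $U$ and of $Y$ in
increasing order, and mark those that lie in $Q_1$. Let $J$ be the resulting pair
of binary strings, of lengths $|U|$ and $|Y|$. A binary string of length $a$ has
a prefix-free description with $2a+1$ bits. Hence
$H(J)\le2\bbE(|U|+|Y|)+2=O(\delta)$.

The set $Q_1$ is a function of $(U,J)$ and also of $(Y,J)$. Since $I(U;Y|F)=0$,
\[
H(Q_1|F)\le H(J)+I(U;Y|J,F)\le2H(J).
\]
For $Q_2$, the bounds \eqref{eq:elementary} give
\[
H(Q_2)\le\sum_jh\bigl(\theta\Pr[j\in U]\bigr)\le\theta\log(ed)\,\bbE|U|+n,
\]
and $\theta\log(ed)\le1$. We conclude that $H(Q_1,Q_2|F)=O(\delta)$.

Now define
\[
T=U\cup(Y+N)=(E+\hat V)\cup Q_1\cup Q_2 .
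\]
This set is a function of $(E,F,Q_1,Q_2)$. The Markov chain $E-V-F$ gives
$I(V;E|F)\le I(V;E)$. Together with \eqref{eq:genie}, this yields
\begin{equation}
I(U;T|F)\le I(V;E)+O(\delta),\qquad
H(V|E)\le H(U|T,F)+O(\delta).
\label{eq:reduction}
\end{equation}

\emph{Step 3: a bitwise comparison.}
Fix a bit position $j$ and condition on a value of $(T^{j-1},F)$. Let $u,y,t$ be
the conditional probabilities that $U_j,Y_j,T_j$ equal one. The bit $N_j$ is
independent of the conditioning, and $U\subseteq T$. Thus
\[
u\le t\le u+y+\theta,\qquad
H(U_j|T_j)=t\,h(u/t),\qquad I(U_j;T_j)\ge u\log(1/t).
\]
The last inequality keeps only the term $U_j=1$ when the mutual information is
written as an average relative entropy.

If $t>2\theta$, then $H(U_j|T_j)\le t\le2(u+y)$. If $t\le2\theta$, then
$I(U_j;T_j)\ge u(c^2-1)$, while \eqref{eq:elementary} and $\theta d=k\le2^c$ give
\[
H(U_j|T_j)\le u\log\frac{2e\theta}u\le u\log(2ek)+\frac1d\le u(c+3)+\frac1d .
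\]
In both cases,
\[
H(U_j|T_j)\le2(u+y)+\frac2c\,I(U_j;T_j)+\frac1d .
\]
Average over the conditioning and sum over $j$. The chain rule gives
$H(U|T,F)\le\sum_jH(U_j|T^j,F)$ and
$\sum_jI(U_j;T_j|T^{j-1},F)\le I(U;T|F)$. Therefore
\[
H(U|T,F)\le2\bbE(|U|+|Y|)+\frac2c\,I(U;T|F)+n .
\]
By \eqref{eq:reduction}, the right-hand side is $O(\delta)$, and hence
$H(V|E)=O(\delta)$.
\end{proof}

The bound in Lemma~\ref{lem:eve} is affine in $I(V;E)$. It can therefore be
applied conditionally on another variable and then averaged.

\subsection{The converse at every blocklength}

\begin{proposition}\label{prop:converse}
For the channel above and every $n$,
\[
\Rn\ \le\ \frac{c\,c_1}{c+c_1}+2\epsilon c+O(\sqrt c).
\]
\end{proposition}

\begin{proof}
Let $V,Z\in G^n$ be independent and put $X=V+Z$. Write $B,E$ for the complete
outputs and $\calR=I(V;B)-I(V;E)$. We have
\begin{equation}
I(V;B)=H(MX|M)-H(MZ|M)\le nc .
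\label{eq:IB}
\end{equation}
We may assume $I(V;E)\le nc$, since otherwise $\calR<0$.

Apply Lemma~\ref{lem:bob} to $Z$, so that $(Z,\Sigma)$, $V$ and $N$ are
independent. Define
\[
\calI_0=\{i:(i,2)\in\calA\},\qquad
\calI_1=\{i:(i,1)\in\calA\}\setminus\calI_0,\qquad
\calI=\calI_0\cup\calI_1 .
\]
By part (a) of that lemma, $Z_i=Z_i'$ on $\calI_0$ and $|Z_i+Z_i'|\le m$ on
$\calI$. Put
\[
\kappa=I(Z;\Sigma),\qquad w=\bbE\|\calB\setminus\calA\|,\qquad
\beta=\bbE|\calI_1| .
\]
Then $w\ge c_2\beta$. Let $\zeta$ stand for any quantity of the form
$2\epsilon nc+O(n\sqrt c)$. Part (b) of the lemma reads
\begin{equation}
H(MZ|M)\ge\kappa+w-\zeta ,
\label{eq:cost}
\end{equation}
and in particular $\kappa=O(nc)$. On Eve's side,
\begin{equation}
I(V,\Sigma;E)=I(V;E)+I(\Sigma;E|V)\le I(V;E)+\kappa=O(nc).
\label{eq:side}
\end{equation}
We derive three bounds on $\calR$ by estimating $H(MX|M)$ in three ways.

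First, $H(MX|M)\le nc$. With \eqref{eq:IB} and \eqref{eq:cost}, this gives
\begin{equation}
\calR\le nc-\kappa-c_2\beta+\zeta .
\label{eq:one}
\end{equation}

Second, $M_\calA X=M_\calA V+M_\calA Z'$ is a function of $(\Sigma,V_\calI)$.
Also $I(X;\Sigma)\le\kappa$, because $\Sigma-Z-X$ is a Markov chain. Hence
\[
H(MX|M)\le I(X;\Sigma)+H(MX|\Sigma)\le\kappa+w+H(V_\calI|\Sigma).
\]
Given $\Sigma$, the word $Y=(Z+Z')_\calI$ is independent of $V_\calI$, its
letters have weight at most $m$, and $E_\calI+Z'_\calI=V_\calI+Y+N_\calI$. We
apply Lemma~\ref{lem:eve} conditionally on $\Sigma$. Since
$I(V_\calI;E_\calI|\Sigma)\le I(V,\Sigma;E)$, inequality \eqref{eq:side} gives
$H(V_\calI|\Sigma)\le I(V;E)+\kappa+O(n\sqrt c)$. With \eqref{eq:IB} and
\eqref{eq:cost}, we obtain
\begin{equation}
\calR\le\kappa+\zeta .
\label{eq:two}
\end{equation}

Third, $MX$ is determined by $M$, $\calA$, $X_{\calI_0}$, the values of the bands
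$(i,1)$ with $i\in\calI_1$, and the values of the bands outside $\calA$. Hence
\[
H(MX|M)\le2n+H(X_{\calI_0}|\calA)+c_1\beta+w .
\]
The word $X_{\calI_0}=(V+Z')_{\calI_0}$ is a function of $(V,\Sigma)$, so
$I(X_{\calI_0};E_{\calI_0}|\calA)\le I(V,\Sigma;E)$. We apply
Lemma~\ref{lem:eve} conditionally on $\calA$, with $X_{\calI_0}$ in place of $V$
and with $Y=0$. By \eqref{eq:side}, this gives
$H(X_{\calI_0}|\calA)\le I(V;E)+\kappa+O(n\sqrt c)$. With \eqref{eq:IB} and
\eqref{eq:cost}, we obtain
\begin{equation}
\calR\le c_1\beta+\zeta .
\label{eq:three}
\end{equation}

Add \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} with weights $c_1$, $c_1$
and $c_2$. Both $\kappa$ and $\beta$ cancel, and the weights sum to $c+c_1$. Thus
$\calR\le nc\,c_1/(c+c_1)+\zeta$, and Proposition~\ref{prop:HS} completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $y=\CP/C_B$, and let $c\to\infty$ with $\epsilon$ fixed.
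Lemma~\ref{lem:capacities}, Corollary~\ref{cor:groups}(a) and
Proposition~\ref{prop:converse} give
\[
y\ge x(1-h(\epsilon))-o(1),\qquad
\frac y{1+y}\le\frac{\Rinf}{C_B}\le\frac x{1+x}+2\epsilon+o(1).
\]
Take $\epsilon\downarrow0$, choosing $c$ sufficiently large for each $\epsilon$.
Since $y/(1+y)$ is strictly increasing, these inequalities force $y\to x$ and
$\Rinf/C_B\to x/(1+x)$. For $x=1$ we get $\Rinf/\CP\to1/2$, and
\eqref{eq:sandwich} excludes any smaller ratio.
\end{proof}

\section{Exactness with permutations}\label{sec:wreath}

The $n$-fold channel has symmetries beyond $G^n$. The wreath product
$G\wr S_n=G^n\rtimes S_n$ acts transitively on input blocks by permuting
positions and multiplying on the left. It acts on the outputs by permuting tensor
factors and applying the product representations. Label an input block
redundantly by the group elements that carry the identity word to it. This gives
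a group-orbit channel for $G\wr S_n$ with the same private information
\cite[Proposition II.2]{HS}. Let $R_n^{\mathrm{wr}}$ be $1/n$ times the maximum
of its convolution formula over $P_1,P_3\in\calP(G\wr S_n)$.

\begin{theorem}[Exact convolution formula]\label{thm:wreath}
For every finite group $G$ and every group-orbit channel,
$\lim_{n\to\infty}R_n^{\mathrm{wr}}=\CP$.
\end{theorem}

\begin{proof}
The sequence $nR_n^{\mathrm{wr}}$ is superadditive and at most $C^{(n)}$. The
limit therefore exists and is at most $\CP$.

Fix an auxiliary variable $S$ with $k$ values and an encoder $P_{X^b|S}$ for $b$
uses, with private information $I_0$. Take $L$ independent copies, put $n=bL$,
and let $\mathsf T$ be the type of $S^L$. Then
\[
LI_0=I(S^L;B^n)-I(S^L;E^n)
\le k\log(L+1)+I(S^L;B^n|\mathsf T)-I(S^L;E^n|\mathsf T).
\]
Conditioning on some type thus leaves private information at least
$LI_0-k\log(L+1)$.

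Fix a word $s^L$ of that type. Let $Z\in G^n$ have law $\prod_jP_{X^b|S=s_j}$,
and let $V$ be an independent uniform permutation of the $L$ sub-blocks. Both are
elements of $G\wr S_n$. The input labeled by $VZ$ is the encoding of the permuted
word $Vs^L$. This word is uniform on the type class, and the outputs depend on
$V$ only through it. By Proposition~\ref{prop:HS},
$nR_n^{\mathrm{wr}}\ge LI_0-k\log(L+1)$. Let $L\to\infty$, and then take the
supremum over $b$, $S$ and the encoder.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On elementary abelian groups, the regularized convolution formula determines the
private capacity within a factor of two. The finer bound
$1/\Rinf\le1/\CP+1/C_B$ is optimal over this class at every ratio $\CP/C_B$ in
$(0,1]$. For arbitrary finite groups the formula decides whether private
communication is possible, and it becomes exact when permutations of the channel
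uses are included.

These results concern the limit of large preprocessing blocks, and the channels
that show optimality use $p=2$ with growing $d$. They do not determine the
worst-case ratio for a fixed group, or whether $\Rinf=\CP$ for the hybrid binary
channel. Over all finite abelian groups the worst-case ratio lies between $1/4$
and $1/2$. We do not know whether it stays positive over all finite groups.

\end{document}
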